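# Stretched-exponential settling times for fidelity feedback via a quantum projection filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time that feedback based on the exponential quantum projection filter needs to bring a monitored $N$-level angular momentum system to its highest eigenstate. Consider the law $u=\alpha(1-F)^\beta$, where $F$ is the fidelity of the filter with the target and $\alpha>0$, $\beta>1/2$ are fixed. For a class of reference states containing the spin coherent state along $x$, we prove that the mean settling time is at least $\exp(cN^\kappa/\log N)$, with $\kappa=(4\beta-1)/(12\beta-4)$. This holds for every detector efficiency, Larmor frequency and true initial state. The exponent cannot be increased: it is attained for perfect detection, zero Larmor frequency and a correctly initialized real pure state. The proofs use the fact that the Majorana polynomial of the filter keeps all its zeros real.

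## 1. Introduction

A feedback law for state preparation is useful only if it can be computed in real time and if it completes its task in a reasonable time. Both requirements become more demanding as the dimension $N$ grows.

For angular momentum systems under quantum non-demolition (QND) measurement, global stabilization of an eigenstate was obtained in [18]. Almost sure exponential rates independent of $N$ followed in [12, 13]. The cost of the filter then motivated reduced estimators [3, 11, 14] and a scheme without state filtering [6]; see [15] for a review. Known limitations of measurement feedback include an impossibility theorem for non-commuting measurements [19] and ceilings on purification rates [16]. To our knowledge, no superpolynomial lower bound in $N$ has been proved for any of these stabilizing laws.

Amini, Mason and Ramadan [1] based the feedback on a projection filter [7, 20] with $N-1$ parameters. For the highest eigenstate $A_0$, their Theorem 4.4 states a sample Lyapunov exponent at most $-\eta$ for all $N$, where $\eta$ is the detector efficiency. Their example is

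$$u=\alpha\big(1-\operatorname{Tr}(\rho_\theta A_0)\big)^\beta ,\tag{1.1}$$

where $\rho_\theta$ is the projection filter. A sample exponent says nothing about when convergence begins.

Here we show that this dimension-free rate has no counterpart in finite time or in mean. Set

$$\kappa=\frac{4\beta-1}{12\beta-4}\in\Big(\frac13,\frac12\Big),\qquad \beta>\frac12 .$$

Our results concern the target $A_0$, large $N$, and reference states with a uniform nonzero real coherence between neighboring levels (assumption **B1**). Those on the settling time also require a condition on the zeros of the reference state (assumption **B2**).

- Under (1.1), the mean settling time is at least $\exp(cN^\kappa/\log N)$. The rate of convergence in mean is at most the inverse of this quantity.
- For any continuous function of the fidelity that is positive on $[0,1)$, both bounds hold with $\exp(cN^{1/3})$.
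- For perfect detection, zero Larmor frequency and a correctly initialized real pure state, the mean settling time under (1.1) is $\exp(N^{\kappa+o(1)})$. We do not prove an upper bound outside this case.

Informally, the control moves the filter past the target at a speed $\varepsilon\asymp\sqrt N$, and the measurement squeezes it on the way. Reducing the squeezing to a level $\gamma$ takes a noise fluctuation of probability about $\exp(-(\varepsilon^2/\gamma)^{1/3})$. Capture from that level has probability about $\exp(-\varepsilon\gamma^{2\beta-1})$. Balancing the two gives $\kappa$.

The proofs use the Majorana polynomial [17] and a theorem of Laguerre [4]. The measurement acts on this polynomial as a multiplicative heat flow, whose zeros and characteristics are studied in [8, 9]. The idea of running such a flow backward until real zeros become impossible comes from work on the de Bruijn–Newman constant [5].

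Section 2 describes the model and Section 3 studies the zeros of the filter. Section 4 proves the lower bounds, and Section 5 shows that $\kappa$ is optimal. Two auxiliary lemmas are proved in the appendices.

**Notation.** We write $n=2J=N-1$. The canonical basis is $e_0,\dots,e_n$, and $A_k=e_ke_k^T$. The Bures distance to the target is $d_B(\rho,A_0)=(2-2\sqrt{\operatorname{Tr}(\rho A_0)})^{1/2}$. Positive constants $c,C$ may change from line to line and never depend on $N$.

## 2. Problem description

The state and the observation process satisfy

$$\begin{aligned}d\rho_t={}&-i[\omega J_z+u_tJ_y,\rho_t]\,dt-\tfrac12[J_z,[J_z,\rho_t]]\,dt\\&+\sqrt\eta\,\big(J_z\rho_t+\rho_tJ_z-2\operatorname{Tr}(J_z\rho_t)\rho_t\big)dW_t,\\ dY_t={}&dW_t+2\sqrt\eta\operatorname{Tr}(J_z\rho_t)\,dt .\end{aligned}\tag{2.1}$$

Here $W$ is a Wiener process, $\eta\in(0,1]$, $\omega\ge0$, and $u$ is bounded and progressively measurable. We have $J_z=J-K$ with $K=\operatorname{diag}(0,\dots,n)$. The real matrix $B=-iJ_y$ has nonzero entries

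$$B_{k,k-1}=-B_{k-1,k}=c_k=\tfrac12\sqrt{k(N-k)} .$$

Given a reference state $\bar\rho_0$, the projection filter $\rho_\theta$ is the normalization of $\check\rho_\theta=e^{\frac12\sum\theta_kA_k}\bar\rho_0e^{\frac12\sum\theta_kA_k}$. Its parameters start at zero and satisfy [1, (3.8)]

$$d\theta_k=u_t\frac{\operatorname{Tr}(i\check\rho_\theta[J_y,A_k])}{\operatorname{Tr}(\check\rho_\theta A_k)}dt-2\eta(J-k)^2dt+2\sqrt\eta(J-k)\,dY_t.\tag{2.2}$$

We assume the following throughout.

**B1:** There are $r\in(0,1]$ and $v\in\mathbb R^N$, with nonzero entries, such that $(\bar\rho_0)_{kk}=v_k^2$ and $\operatorname{Re}(\bar\rho_0)_{k-1,k}=r\,v_{k-1}v_k$ for all $k$.

This covers every real pure state with nonzero populations, and its partially dephased versions. It excludes diagonal reference states.

With $y_k=v_ke^{\theta_k/2}$, the fraction in (2.2) equals $2r(By)_k/y_k$. After dividing $y$ by the scalar $\exp(\sqrt\eta JY_t-\eta J^2t)$, we obtain the linear Stratonovich equation

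$$dx=(ru_tB-\eta K^2)x\,dt+Kx\circ dZ_t,\qquad x(0)=v,\tag{2.3}$$

where

$$Z_t=2\eta Jt-\sqrt\eta\,Y_t=2\eta\int_0^t\operatorname{Tr}(K\rho_s)\,ds-\sqrt\eta\,W_t.\tag{2.4}$$

Then $\rho_\theta=\Delta\bar\rho_0\Delta/|x|^2$, with $\Delta=\operatorname{diag}(x_k/v_k)$. The parameter $\theta$ explodes when a component of $x$ vanishes. We continue the filter through such times by (2.3). The lower bounds hold a fortiori if an explosion is counted as a failure.

We measure the distance of the filter to the target by

$$D_t=\big(1-\operatorname{Tr}(\rho_{\theta_t}A_0)\big)^{1/2}=\big(1-x_0(t)^2/|x(t)|^2\big)^{1/2},$$

so that (1.1) reads $u_t=\alpha D_t^{2\beta}$. The *settling time* of the true state is

$$T_*=\sup\{t\ge0:\operatorname{Tr}(\rho_tA_0)<9/10\},\qquad\sup\emptyset=0 .$$

## 3. Zeros of the quantum projection filter

The Majorana polynomial of the filter is

$$\psi_t(z)=\sum_{k=0}^n x_k(t)\binom nk^{1/2}\Big(\frac z{\sqrt n}\Big)^k .$$

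Put $\varepsilon_t=ru_t\sqrt n/2$. Comparing coefficients shows that (2.3) is equivalent to

$$d\psi=\Big[\varepsilon_t\big(z\psi-(1+z^2/n)\psi'\big)-\eta(z\partial_z)^2\psi\Big]dt+z\psi'\circ dZ_t.\tag{3.1}$$

**B2:** All zeros of $\psi_0$ are real, and at least $n/2$ of them lie in $[-\sqrt n,\sqrt n]$.

For the coherent state along $x$ one has $\psi_0\propto(1+z/\sqrt n)^n$. More generally, **B1** and **B2** hold for every spin coherent state with $\operatorname{Tr}(J_z\bar\rho_0)\le0$ and $\operatorname{Tr}(J_x\bar\rho_0)\neq0$.

**Lemma 3.1.** *If $\psi_s$ has only real zeros, then so does $\psi_t$ for all $t\ge s$.*

*Proof.* The flow of $B$ moves the zeros by a real Möbius map, and the flow of $K$ dilates them. Laguerre's theorem [4] states that if a real polynomial $\sum a_kz^k$ has only real zeros, then so does $\sum a_ke^{-tk^2}z^k$ for $t\ge0$. Thus all three flows preserve the closed cone formed by $0$ and the real-rooted polynomials of degree at most $n$.

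The Lie–Trotter formula gives the claim for piecewise constant $u$ and piecewise linear $Z$. The general case follows by approximation, since $e^{-KZ_t}x(t)$ solves a linear ordinary differential equation. ∎

For a real-rooted polynomial $\psi$ with zeros $z_j$, set

$$G=\frac{\psi'}\psi=\sum_j\frac1{z-z_j},\qquad g=-G'=\sum_j\frac1{(z-z_j)^2},\qquad w=zG .$$

**Lemma 3.2.** *Let $y,z$ be real and not zeros of $\psi$.*

*(a) $|g'|\le2g^{3/2}$, $\ 0\le g''\le6g^2$ and $G^2\le ng$.*

*(b) $|G(y)-G(z)|\le|y-z|\sqrt{g(y)g(z)}$. Moreover, within distance $\frac12g(z)^{-1/2}$ of $z$ there is no zero and $g\le4g(z)$.*

*(c) $|\psi(z+\xi)|\le|\psi(z)|\exp\big(G(z)\operatorname{Re}\xi+g(z)|\xi|^2/2\big)$ for $\xi\in\mathbb C$.*

*(d) If $D\le1/2$, then $|G(0)|\le2D$ and $g(0)\le3D$. If $G(0)=0$, then $D\le5g(0)$.*

*Proof.* Parts (a) and (b) follow from the Cauchy–Schwarz inequality and $|z-z_j|\ge g(z)^{-1/2}$. For (c), apply $|1+a|^2\le\exp(2\operatorname{Re}a+|a|^2)$ to each linear factor. The first claim of (d) follows from

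$$G(0)=x_1/x_0,\qquad g(0)=(x_1/x_0)^2-\sqrt{2-2/n}\;x_2/x_0 .$$

If $G(0)=0$, then $x_1=0$. Part (c), Cauchy's estimate and $\binom nk\ge(n/k)^k$ give $(x_k/x_0)^2\le(e\,g(0))^k$. Summing over $k\ge2$ proves the last claim for $g(0)\le1/4$, and otherwise it is trivial. ∎

To remove the noise from (3.1), fix $t$ and set

$$E_s=e^{Z_s-Z_t},\qquad\varphi_s(z)=\psi_s(z/E_s),\qquad p=\varepsilon_s/E_s,\qquad q=\varepsilon_sE_s .$$

With $G,g,w$ computed from $\varphi_s$, we have

$$\partial_s\log|\varphi|=pz-(q+pz^2/n)G-\eta(w+w^2-z^2g).\tag{3.2}$$

A *characteristic* is a real solution of

$$\dot z=q+pz^2/n+2\eta z^2G.\tag{3.3}$$

Differentiating (3.2) in $z$, we find along a characteristic

$$\dot G=p(1-2w/n)-\eta\big(G+2wG-3zg-z^2g'\big),\tag{3.4}$$

$$\dot g=\frac{2p}n(G-2zg)+\eta\big(2G^2-8wg+2z^2g^2-4g-5zg'-z^2g''\big),\tag{3.5}$$

$$\frac d{ds}\log|\varphi|=pz+\eta(w^2-w+z^2g).\tag{3.6}$$

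At the fixed point $z=0$, the quantity $b=G(0)$ satisfies

$$\dot b=p+q\,g(0)-\eta b.\tag{3.7}$$

For $\psi$ itself, (3.3)–(3.6) hold with $p=q=\varepsilon_s$, after adding $-z\circ dZ$, $G\circ dZ$ and $2g\circ dZ$ to the first three equations respectively.

## 4. Lower bounds on the settling time

Let $\Lambda\ge1$ and $0<\alpha\le\Lambda$. We consider two classes of controls, which may depend on the whole past.

**B3:** $\alpha D_t^{2\beta}\le u_t\le\Lambda\alpha$, with $\beta>1/2$.

This class contains (1.1).

**B3′:** $|u_t|\le\Lambda\alpha$, and $u_t\ge\alpha$ whenever $D_t\ge\delta$.

Here $\delta\in(0,1/12)$ is a constant depending only on $\eta$, chosen small enough for Lemma 4.2 and Proposition 4.3. Every continuous function of the fidelity that is positive on $[0,1)$ satisfies **B3′** for some $\alpha,\Lambda$.

**Theorem 4.1.** *Assume **B1** and either **B3** or **B3′**. Set, respectively,*

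$$\Gamma=\frac{(\alpha^2N)^\kappa}{\log(\alpha^2N)}\qquad\text{or}\qquad\Gamma=(\alpha^2N)^{1/3}.$$

*There are $c,N_0$, depending only on $\eta,\omega,r,\beta,\Lambda$, such that the following holds for $N\ge N_0$, $\alpha\ge N^{-1/2}\log^3N$ and every initial state $\rho_0$.*

*(i) If **B2** holds, then $\mathbb P(T_*\le T)\le(1+T)e^{-c\Gamma}$ for all $T\ge0$, and $\mathbb E\,T_*\ge e^{c\Gamma/2}$.*

*(ii) With or without **B2**,*

$$\limsup_{t\to\infty}\frac1t\log\mathbb E\,d_B(\rho_t,A_0)\ge-e^{-c\Gamma}.$$

Put $\varepsilon=r\alpha\sqrt n/2$, so that $\varepsilon\le\Lambda\sqrt n$. In this section $\varepsilon$ is large, and $O(\cdot)$, $o(\cdot)$ refer to $\varepsilon\to\infty$ and may depend on $\Lambda$.

Call an interval *regular* if its length is at most $\varepsilon^{-3/5}$ and $W$ oscillates on it by at most $1$. Since $0\le K\le n$, (2.4) gives on such an interval

$$-1\le Z_{s'}-Z_s\le1+2n(s'-s),\qquad s\le s'.\tag{4.1}$$

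The next two results are pathwise, and use the true state only through (4.1).

**Lemma 4.2.** *Let $[s,t]$ be regular, with $1\le\varepsilon_\sigma\le\Lambda\varepsilon$ on it. Suppose that $\psi_s$ is real-rooted and $0<D_t\le\delta$. Put $m_\sigma=\int_\sigma^tp$ and $h=g-G^2/n$. Then the characteristic with $z_t=0$ exists on $[s,t]$, and*

$$|z|\le C(m+D_t),\qquad|G+m|\le\frac m4+3D_t,\qquad0\le h\le CD_t,\qquad\int_s^tm^2\le CD_t,$$

*where $C$ depends only on $\eta$. Moreover, fewer than $n/2$ zeros of $\psi_s$ lie in $[-\sqrt n,\sqrt n]$.*

*Proof.* Set $\mu=m+D_t$, $\zeta_\sigma=D_t+\int_\sigma^tq$ and $I_\sigma=\int_\sigma^t\mu^2$. Since $E\le e$, we have $\zeta\le e^2\mu$ and $\zeta=O(\varepsilon^{2/5})$. By Lemma 3.2(d), the inequalities

$$|z|\le2\zeta,\qquad|G|\le3\mu,\qquad h\le\sqrt\delta,\qquad I\le\sqrt\delta\tag{4.2}$$

hold strictly at time $t$. We assume them on $[\sigma,t]$ and improve each one. They keep $g$ bounded, so the characteristic cannot meet a zero.

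*Size of $m$.* On $[t-1/n,t]$, (4.1) gives $m\le1$. At earlier times, (4.1) and $\varepsilon_\sigma\ge1$ give $m_\sigma\ge e^{-3}/(nE_\sigma)$, hence $p=O(n\varepsilon m)$. As $\dot m=-p$, it follows that $m^2\le1+O(n\varepsilon I)$. Therefore

$$\zeta\mu=O(\varepsilon^{9/10}\sqrt n)=o(n),\qquad w=o(n).$$

*The bound on $z$.* Integrating (3.3) gives $|z|\le\zeta(1+o(1)+CI)\le\frac32\zeta$.

*The bound on $G$.* We have $|z|g=|z|h+|wG|/n\le C\sqrt\delta\,\mu$. Hence $|z^2g'|\le2|z|^{1/2}(|z|g)^{3/2}\le C\mu^2$, and (3.4) yields

$$|\dot G-p|\le o(1)\,p+C(\mu+\mu^3).$$

Since $\int_\sigma^t(\mu+\mu^3)\le\mu_\sigma(o(1)+\sqrt\delta)$, we obtain $|G+m|\le2D_t+\mu/4$. In particular,

$$|G|\le\tfrac94\mu,\qquad2G^2\ge\tfrac9{16}\mu^2-18D_t^2 .$$

*The bounds on $h$ and $I$.* Equations (3.4) and (3.5) give $\dot h=-4pzh/n+\eta(2G^2+\mathcal R)$, where

$$\mathcal R=-8wg+2z^2g^2-4g-5zg'-z^2g''+\frac{2G}n\big(G+2wG-3zg-z^2g'\big).$$

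Using $|zg'|\le g+z^2g^2$ and the preceding estimates, we get $|\mathcal R|\le C\sqrt\delta\,\mu^2+Ch$. Thus

$$\dot h\ge\frac\eta2\mu^2-CD_t^2-\big(C+4p|z|/n\big)h .$$

The coefficient of $h$ has integral $o(1)$, and $h_t\le3D_t$. Consequently

$$h_\sigma+\frac\eta2I_\sigma\le CD_t+o(1)\sup_{[\sigma,t]}h .$$

The zeros are real, so $h\ge0$. It follows that $h$ and $I$ are at most $CD_t<\sqrt\delta$. This improves (4.2) and proves the estimates.

For the last claim, note that $E_sm_s\le e\int_s^t\varepsilon_\sigma\,d\sigma=O(\varepsilon^{2/5})$. Let $y=z_s/E_s$ and let $z_j$ be the zeros of $\psi_s$. Then

$$\sum_j\frac{n+y^2}{(y-z_j)^2}=nE^2h+(EG)^2+z^2h+\frac{w^2}n\le C\delta n+o(n)<\frac n4 .$$

Each zero in $[-\sqrt n,\sqrt n]$ contributes at least $1/2$ to this sum. ∎

Under **B3** the control slows down near the target, so a lower bound on $m$ needs a further argument. Define

$$\gamma=\varepsilon^{-1/(6\beta-2)},\qquad\tau_0=\gamma^{1-2\beta}/\varepsilon=\varepsilon^{-2\kappa},\qquad L=\lceil\log\varepsilon\rceil+2 .$$

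Then $\varepsilon^2\tau_0^3=\gamma$, and $\varepsilon_t\ge\varepsilon\gamma^{2\beta}\to\infty$ whenever $D_t\ge\gamma$.

**Proposition 4.3.** *Assume **B3** and let $\psi_0$ be real-rooted. There are constants $c_0,C_0$ with the following property. If $\tau\ge C_0\tau_0$, the interval $[t-L\tau,t]\subset[0,\infty)$ is regular, and $D\ge\gamma$ on it, then $D_t>\delta$ or $D_t\ge c_0\varepsilon^2\tau^3$.*

*Proof.* Suppose $D_t\le\delta$. By the bound on $\int m^2$ in Lemma 4.2, it suffices to prove $m_{t-(L-1)\tau}\ge c\varepsilon\tau$. Let $I_j=[t-j\tau,t-(j-1)\tau]$.

If $Z$ increases by at least $1$ across each of $I_1,\dots,I_{L-2}$, then $E\le e/\varepsilon$ on $I_{L-1}$. So $p\ge\varepsilon/e$ there, and we are done.

Otherwise (4.1) shows that $Z$ oscillates by at most $3$ on some $I_j$ with $j\le L-2$. It is enough to find a subinterval of $I_j$ of length $\tau/4$ on which $D>\delta$, since $p\ge c\varepsilon$ there.

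We may therefore assume $D_{t'}\le\delta$ for some $t'$ in the right half of $I_j$. Apply Lemma 4.2 on $[t'-\tau/2,t']$, with all quantities now based at $t'$. Here $e^{-3}\le E\le e$, so $m=O(\varepsilon^{2/5})$ and $g\le C\delta$ along the characteristic.

Where $m\le1$, we have $|z|\sqrt g\le1/2$. By Lemma 3.2(b), $b=G(0)$ is then well defined and bounded. Lemma 3.2(d) gives $D\ge c|b|$, so (3.7) yields

$$\dot b\ge p/2\ge c\,\varepsilon(|b|+\gamma)^{2\beta}.\tag{4.3}$$

This part of the interval has length at most $C\varepsilon^{-1}\int_{\mathbb R}(|b|+\gamma)^{-2\beta}db\le C\tau_0\le\tau/4$.

Where $m\ge1$, we have $|G|\ge m/2$ and $|z|\le Cm$. If $D\le\delta$ at such a time, parts (b) and (d) of Lemma 3.2 give $m/2\le C\delta+C\delta m$, with $C$ depending only on $\eta$. This is false for small $\delta$. Hence $D>\delta$ on $[t'-\tau/2,t'-\tau/4]$. ∎

The following lemma, proved in Appendix A, removes **B2** from part (ii).

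**Lemma 4.4.** *Under **B1** and either **B3** or **B3′**, there is a deterministic time $t$ at which $\psi_t$ has the property in **B2** with positive probability.*

*Proof of Theorem 4.1.* Assume **B2** first. Lemma 3.2(d) gives $D_0\ge1/6>\delta$.

Under **B3**, let $T_0=C_1L\tau_0$, with $C_1\ge C_0$ and $c_0C_1^3>1$. Under **B3′**, let $T_0=C_1\varepsilon^{-2/3}$ with $C_1$ large. Call the block $[jT_0,(j+1)T_0]$ *good* if $|W-W_{jT_0}|\le1/4$ on it. Blocks are bad independently, with probability

$$\pi_0\le2e^{-1/(32T_0)}\le e^{-c\Gamma}.$$

An interval of length at most $T_0$ covered by good blocks is regular.

*The filter stays away from the target.* Under **B3**, we claim that $D>\gamma$ until the first bad block. Consider a first time $t$ in this range with $D_t=\gamma$. If $t<T_0$, Lemma 4.2 on $[0,t]$ contradicts **B2**. If $t\ge T_0$, Proposition 4.3 gives $D_t>\gamma$.

Under **B3′**, the same argument gives $D>\delta$. For $t\ge T_0$ the contradiction comes directly from Lemma 4.2, since $\int m^2\ge\varepsilon^2T_0^3/(3e^2)$. In both cases, for large $N$, $\varepsilon_t$ exceeds any given constant until the first bad block.

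*The true state cannot settle.* By (2.1), the process $2\operatorname{Re}(\rho_t)_{01}\in[-1,1]$ has diffusion coefficient at most $2n$ in absolute value. Its drift differs by at most $\omega+1$ from

$$u_t\big(\sqrt n\,(\rho_{00}-\rho_{11})-\sqrt{2n-2}\,\operatorname{Re}\rho_{02}\big).$$

If $\rho_{00}\ge9/10$, then $|\rho_{02}|\le3/10$ and the bracket is at least $\sqrt n/3$. So, before the first bad block, the drift is at least $2$ whenever $\rho_{00}\ge9/10$. It is always at least $-C\sqrt n$.

Conditionally on the past at time $T$, the martingale part decreases by more than $n^3$ over $[T,T+n^3]$ with probability at most $e^{-n/8}$. Suppose that it does not, and that all blocks meeting $[0,T+n^3]$ are good. The time $S$ spent in $\{\rho_{00}<9/10\}$ during $[T,T+n^3]$ then satisfies $2\ge n^3-C\sqrt n\,S$. Hence $S\ge1$, and

$$\mathbb P(T_*\le T)\le\Big(\frac{T+n^3}{T_0}+2\Big)\pi_0+e^{-n/8}.$$

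Since $\log^2N\le\Gamma\le Cn$, this proves (i) after decreasing $c$.

For (ii), take $T=jT_0$. The first $j$ blocks are good with probability $(1-\pi_0)^j$. Given this, $S\ge1$ with probability at least $1/2$. Therefore

$$\int_{jT_0}^{jT_0+n^3}\mathbb E\,d_B(\rho_t,A_0)\,dt\ge c(1-\pi_0)^j .$$

The upper limit in (ii) is thus at least $T_0^{-1}\log(1-\pi_0)\ge-e^{-c\Gamma}$. Without **B2**, start the argument at the time and on the event given by Lemma 4.4. This changes only the prefactor. ∎

Lowering the gain does not restore a dimension-free time.

**Corollary 4.5.** *Assume **B1**, **B2**, either **B3** or **B3′**, and $\operatorname{Tr}(J_z\rho_0)\le0$. Then $\mathbb E\,T_*\ge c\sqrt N/\log^3N$ for all large $N$ and all $\alpha\in(0,\Lambda]$.*

*Proof.* If $\alpha\ge N^{-1/2}\log^3N$, apply Theorem 4.1. Otherwise let $t=1/(5\Lambda\alpha)$. The drift of $\operatorname{Tr}(J_z\rho)$ is at most $\Lambda\alpha J$, so $\mathbb E\operatorname{Tr}((J+J_z)\rho_t)\le6J/5$. On $\{T_*<t\}$ this nonnegative variable is at least $9J/5$. Hence $\mathbb E\,T_*\ge t/3$. ∎

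## 5. Optimality of the exponent

**Theorem 5.1.** *Let $\eta=1$, $\omega=0$ and $\rho_0=\bar\rho_0=vv^T$, with $\psi_0$ real-rooted. Apply (1.1) with fixed $\alpha>0$ and $\beta>1/2$. Then, for large $N$, $\rho_t\to A_0$ almost surely and*

$$\mathbb E\,T_*\le\exp(CN^\kappa\log^6N).$$

*If **B2** also holds, then $\log\mathbb E\,T_*=N^{\kappa+o(1)}$.*

In this setting $r=1$ and the projection filter is exact: $\rho_t=xx^T/|x|^2$. Constants may now depend on $\alpha$ and $\beta$.

Let $\mathbb Q$ be the law under which $Z$ is a Wiener process. By Girsanov's theorem, $d\mathbb P/d\mathbb Q=|x(t)|^2/|x(0)|^2$ at bounded stopping times. Let $\tilde{\mathbb Q}$ give $Z$ an adapted drift whose square has integral at most $H$. Then $\mathbb E_{\mathbb Q}(d\tilde{\mathbb Q}/d\mathbb Q)^2\le e^H$. For an event $\mathcal E$ determined at a bounded stopping time $t$, the Cauchy–Schwarz inequality therefore gives

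$$\mathbb P(\mathcal E)\ge e^{-H}\,\tilde{\mathbb Q}(\mathcal E)^2\,\inf_{\mathcal E}\frac{|x(t)|^2}{|x(0)|^2}.\tag{5.1}$$

We use the scales

$$\lambda=\log^5n,\qquad\tau=\tau_0/\lambda,\qquad a=\varepsilon\tau,\qquad\ell=\tau_0^{-1/2}=\varepsilon^\kappa .$$

They satisfy $a\to\infty$, $a^3\le\varepsilon$, $\ell^2\le\varepsilon$ and $a^2/\ell^2=a^2\tau_0=\gamma/\lambda^2$.

The next lemma, proved in Appendix B, provides a characteristic that can be steered to the target.

**Lemma 5.2.** *From any real-rooted state, with probability at least $N^{-C}$, there is a time $t\le N^C$ at which either $D_t\le\gamma$, or $\psi_t$ has a real point $z$ with*

$$z,\,G(z)\in[-2\ell,-\ell/2],\qquad g(z)\le C\log^3n,\qquad|\psi_t(z)|\ge|x(t)|.\tag{5.2}$$

**Lemma 5.3.** *From a real-rooted state satisfying (5.2), the set $\{D\le\gamma\}$ is reached within time $1$ with probability at least $\exp(-C\ell^2\log^6n)$.*

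*Proof.* Follow the characteristic of $\psi$ issued from $z$, and set $X=Z-2\int w\,dt$. Equations (3.3)–(3.5) become

$$\begin{aligned}dz&=\varepsilon_t(1+z^2/n)\,dt-z\circ dX,\\ dG&=\big[\varepsilon_t(1-2w/n)-G+3zg+z^2g'\big]dt+G\circ dX,\\ dg&=\big[\tfrac{2\varepsilon_t}n(G-2zg)+2G^2-4wg+O(g+z^2g^2)\big]dt+2g\circ dX.\end{aligned}\tag{5.3}$$

We prescribe the drift of $X$ under $\tilde{\mathbb Q}$ and denote its Wiener part by $\tilde W$. We work on the event that $\tilde W$ oscillates by at most $\sqrt{\lambda\tau_0}=o(1/a)$ on $[0,\sqrt\lambda\,\tau_0]$. Its probability tends to one. The drift of $Z$ is switched off if any of the bounds below fails.

*Step 1: reaching $z=G\approx-a$.* Let $t_1=\tau\log(|z_0|/a)$, and give $X$ the drift $\tau^{-1}\mathbf 1_{t<t_1}-\varepsilon_t(1+z^2/n)/|z|$. Then

$$|z_t|=e^{-\tilde W_t}\max(|z_0|e^{-t/\tau},a).$$

The step ends at the first time after $t_1$ at which $G=z$.

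The processes $w$ and $R=g/G^2$ have finite variation. Assume provisionally that $0<w\le5\ell^2$ and $R\le C_2\ell^{-2}\log^3n$. Then

$$\nu:=1+wR+w^2R+\varepsilon|z|/n=O\big(1/(\tau\log^2n)\big),$$

and (5.3) gives

$$\frac d{dt}\log w=-(1+o(1))\,\varepsilon_t\Big(\frac1{|z|}+\frac1{|G|}\Big)+O(\nu),\qquad\dot R\le2+CR\Big(\frac{\varepsilon_t}{|G|}+\nu\Big).$$

Over a time $O(\tau\log n)$ the integral of $\nu$ is $o(1)$, so $w\le(4+o(1))\ell^2$.

On $[0,t_1]$ we have $\int\varepsilon/|z|\le2$. As long as $w\ge c\ell^2$, we also have $|G|\ge c\ell/3$, and hence $\int\varepsilon/|G|=O(a\log n/\ell)=o(1)$. By continuity, $w\ge e^{-3}\ell^2/4$ on all of $[0,t_1]$. In particular $|G|>|z|$ at time $t_1$.

After $t_1$ we have $|z|=(1+o(1))a$ and $z^2R=o(1)$. If $D\le\delta$, Lemma 3.2 would give $|G|\le2\delta+o(|G|)$, which is incompatible with $|G|\ge|z|$. Thus $\varepsilon_t\ge c\varepsilon$ and $\frac d{dt}\log w\le-c/\tau$. Since $w\ge a^2/2$, the step ends within time $C\tau\log n$, and

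$$\int\frac\varepsilon{|G|}=\int\frac{\varepsilon|z|}w\le C .$$

Grönwall's inequality now gives $R\le C(R_0+\tau\log n)$, with $C$ independent of $C_2$. This improves the provisional bound if $C_2$ is large. At the end of the step, $z=G=-(1+o(1))a$ and $g\le\gamma/\lambda$.

*Step 2: reaching $D\le\gamma$.* Restart $X$ at zero and give it no drift. The process $\hat z=ze^X$ increases, and $\int\varepsilon_t\le Ca$ until $\hat z=1$.

Assume provisionally that $|G|\le3a$ and $g\le1$. By (5.3), the derivative of $ge^{-2X}$ is at most $Ca^2$. Up to time $\sqrt\lambda\,\tau_0$ we therefore have $g\le2\gamma/\lambda$, and

$$|Ge^{-X}-ze^X|\le Ca\big(\sup|X|+a^2/n\big)+Ca^2\sqrt\lambda\,\tau_0=o(1).$$

Hence $G=z+o(1)$, and the provisional bounds persist. Also, $Z$ oscillates by $o(1)$ during this step.

While $\hat z\le-1$, Lemma 3.2 again forces $D>\delta$. So $\hat z$ reaches $-1$ within time $C\tau$. While $|\hat z|\le1$, the same lemma gives $g(0)\le8\gamma/\lambda$ and $G(0)=z+o(1)$. As long as $D>\gamma$, inequality (4.3) holds, with its base time at the start of this step.

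Consequently, within a further time $C\tau_0$ and before $\hat z=1$, either $D\le\gamma$ or $G(0)=0$. In the latter case $D\le5g(0)\le\gamma$ as well.

*Step 3: the cost.* The drift of $Z$ is $O(1/\tau)$ in Step 1 and $O(a^2)$ in Step 2. We may therefore take $H=C\tau^{-1}\log n=C\ell^2\log^6n$.

By (3.6), $\log|\psi_t(z_t)|$ decreases in total by at most $\int(\varepsilon_t|z|+1)\,dt\le C\ell^2$. At the final time $|z|\le2$, and the Cauchy–Schwarz inequality gives $|\psi(z)|\le|x|e^{z^2/2}$. Thus $|x(t)|\ge e^{-C\ell^2}|x(0)|$, and (5.1) applies. ∎

*Proof of Theorem 5.1.* Let $\varrho=D/\sqrt{1-D^2}$ and $\bar k=x^TKx/(|x|^2-x_0^2)\ge1$. The state $\varrho=0$ is absorbing. For $0<\varrho\le1$, Itô's formula and (2.3) give

$$d\varrho\le\varrho\Big(\bar k\,dZ-\tfrac12\bar k^2dt+2\varepsilon\varrho^{2\beta-1}dt\Big),\tag{5.4}$$

where the inequality concerns the drift.

Start from $D\le\gamma$ and give $Z$ the constant drift $-M$, with $M=4\varepsilon(4\gamma)^{2\beta-1}=C\ell^2$. Then $e^{Mt/2}\varrho_t$, stopped when it reaches $4\gamma$, is a supermartingale starting below $2\gamma$. With probability at least $1/2$ it never reaches $4\gamma$. On that event, after a time $C\tau_0\log n$,

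$$\varrho\le\varrho_*/2,\qquad\text{where }\varrho_*=(16\varepsilon)^{-1/(2\beta-1)} .$$

Meanwhile $|\frac d{dt}\log|x_0||\le\varepsilon_t\varrho\le M$. By (5.1), this event has $\mathbb P$-probability at least $\exp(-C\ell^2\log n)$.

Combine this with Lemmas 5.2 and 5.3 and the strong Markov property. From every real-rooted state, $\{\varrho\le\varrho_*/2\}$ is reached within time $N^C$ with probability at least $\pi_1=\exp(-C\ell^2\log^6n)$.

Under $\mathbb P$ we have $dZ=2\bar kD^2dt-dW$. By (5.4), $e^{t/4}\varrho_t$ is a supermartingale until $\varrho$ reaches $\varrho_*$. From $\varrho\le\varrho_*/2$, this level is never reached with probability at least $1/2$, and then $\varrho_t\to0$. The probability that it is first reached at a finite time later than $t$ is at most $e^{-t/4}$.

We can thus split the trajectory into successive trials. Each ends in permanent capture with conditional probability at least $\pi_1/2$. Each lasts at most $N^C+4$ in conditional mean, not counting the time after permanent capture. Hence $\mathbb E\,T_*\le2(N^C+4)/\pi_1$, which is the stated bound because $\ell^2\le CN^\kappa$. The last assertion follows from Theorem 4.1. ∎

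## 6. Conclusion

For the reference states considered here, fidelity feedback through the projection filter has a transient that is stretched exponential in $N$ at fixed gain. For the power law (1.1), the exponent $(4\beta-1)/(12\beta-4)$ in this bound is optimal. A design with polynomial settling time must therefore leave the fixed-gain classes **B3** and **B3′**, for instance by changing sign or by lowering its gain as $N$ grows.

Open questions include an upper bound for a mismatched filter, reference states with nonuniform coherence, and interior targets.

## Appendix A. Proof of Lemma 4.4

Here $N$ is fixed. By Girsanov's theorem, $Z$ follows any given continuous path from $0$, to any uniform precision on a bounded interval, with positive probability. The solution of (2.3) depends continuously on the initial state, on $Z$, and on $u$ in the weak-$*$ topology of a bounded set.

Let $Z$ rise linearly by a large amount $S$, in a time much smaller than $e^{-S}$. Then $e^{-KZ}x$ barely changes. Since $v_n\ne0$, the direction of $x$ becomes as close to $e_n$ as we wish, uniformly in $u$. Let $Z$ then stay constant for a short time. During that time $D\ge1/2$, so $u$ is bounded below by a positive constant.

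Having $n$ simple zeros in $(-\sqrt n,\sqrt n)$ is an open property. By weak-$*$ compactness, it suffices to prove the following claim. If $\psi_0=z^n$, $Z$ is constant and $u$ is measurable, bounded and bounded below by a positive constant, then this property holds at arbitrarily small times. Openness and countability then provide a rational time at which it has positive probability.

For small $t$ all zeros of $\psi_t$ are real and close to $0$. The component $x_0$ cannot vanish on an interval, since (2.3) would then force $x_1,\dots,x_n$ to vanish. Choose a small $t>0$ with $\psi_t(0)\ne0$.

Suppose that $y\ne0$ is a zero of $\psi_t$ of multiplicity $k\ge2$, and put $f_s=\partial_z^{k-2}\psi_s$. As $s\uparrow t$, (3.1) gives

$$f_s(y)=(t-s)\big(\eta y^2f_t''(y)+o(1)\big),\qquad f_s'(y)=O(t-s).$$

Hence $f_s'(y)^2-f_s(y)f_s''(y)<0$ for $s<t$ close to $t$. This is impossible because $f_s$ is real-rooted. ∎

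## Appendix B. Proof of Lemma 5.2

Let $\alpha_0=\alpha\delta^{2\beta}$, and let $T$ be a power of $n$, fixed below. Apply Proposition 4.3 with its parameter $\tau$ equal to $\varepsilon^{-5/8}$, together with the block estimate of Section 4. Outside an event of probability at most $e^{-\sqrt\varepsilon}$, either $D\le\gamma$ at some time in $[0,1+T]$, or $D>\delta$ on $[1,1+T]$.

We may therefore replace $u$ by $\alpha$ after the first time $t\ge1$ with $D_t\le\delta$, and prove (5.2) for the modified process. Its control lies in $[\alpha_0,\alpha]$ for $t\ge1$.

**A diffusion on the sphere.** In polar coordinates $(\chi,\phi)$, put $\xi=-\sqrt n\tan(\chi/2)e^{i\phi}$ and

$$H_t(\chi,\phi)=\frac{|\psi_t(\xi)|^2}{|x(t)|^2(1+|\xi|^2/n)^n}\le1 .$$

This is the Husimi function of $\rho_t$, that is, its overlap with a spin coherent state. It is linear in $\rho_t$ and covariant under rotations, and $NH_t$ is a probability density for the normalized area.

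Let $\mu$ be the law of $(\chi,\phi,u_t)$ when $t$ is uniform in $[1,1+T]$ and $(\chi,\phi)$ is sampled from $NH_t$. By (2.1), every $C^2$ function $f$ on the sphere satisfies

$$\Big|\int\mathscr L_uf\,d\mu\Big|\le\frac{2\|f\|_\infty}T,\qquad\mathscr L_u=u(-\cos\phi\,\partial_\chi+\cot\chi\sin\phi\,\partial_\phi)+\tfrac12\partial_\phi^2 .\tag{B.1}$$

**A set of positive mass.** Let $U=\{1/4<\chi<1/2,\ |\phi|<1/8\}$. We claim that $\mu(U)\ge c$ for large $N$. Otherwise some weak limit $\mu_\infty$ annihilates every $\mathscr L_uf$, and the support $\Sigma$ of its marginal on the sphere misses $U$.

Suppose that a smooth function $\Psi$ vanishes at $o\in\Sigma$ and is negative at the other nearby points of $\Sigma$. Suppose also that $\partial_\phi\Psi(o)\ne0$ or $\min_u\mathscr L_u\Psi(o)>0$. For small $s>0$, the function $f=(\Psi+s)_+^3$, cut off away from $o$, satisfies

$$\mathscr L_uf=3(\Psi+s)_+^2\mathscr L_u\Psi+3(\Psi+s)_+(\partial_\phi\Psi)^2\ge0$$

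on $\Sigma$, strictly near $o$. This contradicts the property of $\mu_\infty$, so no such $\Psi$ exists.

In particular, $\partial_\phi$ is orthogonal to every exterior normal of $\Sigma$. Bony's theorem [2] states that a closed set is invariant under any Lipschitz vector field with this property. Thus $\Sigma$ is a union of parallels, and one of them, $\chi=\chi_1$, borders a band disjoint from $\Sigma$.

If this parallel is not a pole, take $\Psi=\pm(\chi-\chi_1)-(\phi-\phi_1)^4$. Choose the sign so that the first term is positive in the band, and $\phi_1\in\{0,\pi\}$ so that $\mathscr L_u\Psi=u$ at $(\chi_1,\phi_1)$. If it is a pole, it is isolated in $\Sigma$, and we take a linear coordinate increasing along the controlled rotation. Both cases give a forbidden $\Psi$, which proves the claim.

**A barrier.** We use a parabolic barrier of the type found in [10]. Let $s=\chi-2\arctan(\ell/\sqrt n)$, $\Phi(y)=(1-y^2)_+^3$ and $f_0=s^{-P}\Phi(\phi/\sqrt s)$. For $0<s\le1$, on the support of $f_0$ we have $\cos\phi\ge1/2$ and $0\le s\cot\chi\le1$. Hence

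$$s^{P+1}\mathscr L_uf_0\ge\tfrac12\alpha_0P\,\Phi-2\alpha|\Phi'|+\tfrac12\Phi''\ge\Phi$$

for a large constant $P$. Indeed, $\Phi''$ dominates near $|y|=1$, and $P\Phi$ dominates elsewhere.

Let $f=k(s)f_0$. The smooth cutoff $k$ vanishes outside $(n^{-2},1)$, equals $1$ on $[2n^{-2},1/2]$, is nonincreasing on $[1/2,1]$, and satisfies $0\le k\le1$ and $|k'|\le Cn^2$. Then $\mathscr L_uf\ge c$ on $U$, and $\mathscr L_uf\ge0$ outside

$$V=\{0<s\le2n^{-2},\ \phi^2\le s\}.$$

On $V$ we have $\mathscr L_uf\ge-n^C$. With $T=n^{2P+1}$, (B.1) gives $\mu(V)\ge N^{-C}$. So there are a deterministic time $t$ and a point of $V$ at which $H_t\ge N^{-C}$ with probability at least $N^{-C}$. This point has $\xi=-\ell+o(1)$.

**From the overlap to (5.2).** Normalize $|x(t)|=1$. Put $y=\operatorname{Re}\xi$ and $\Theta(\zeta)=\frac n2\log(1+|\zeta|^2/n)$. Then $\log|\psi|\le\Theta$ on $\mathbb C$. Since the zeros are real,

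$$\log|\psi(y+i)|\ge\log|\psi(\xi)|\ge\Theta(y)-C\log n .$$

The Hessian of $\Theta$ is at most the identity. Hence

$$\Theta(y)+\Theta'(y)\operatorname{Re}(\zeta-y)+2-\log|\psi(\zeta)|$$

is nonnegative and harmonic on the unit disc centered at $y+i$. It is at most $C\log n$ at the center. The gradient estimate for nonnegative harmonic functions gives

$$|G(y+i)-\Theta'(y)|\le C\log n,\qquad\text{where }\Theta'(y)=-(1+o(1))\ell .$$

Taking imaginary parts, $\sum_j|y+i-z_j|^{-2}\le C\log n$. So $[y-2,y+2]$ contains at most $C\log n$ zeros, and some $z\in[y-1,y+1]$ lies at distance at least $c/\log n$ from all zeros.

For this $z$ we have $|y+i-z_j|\le C\log n\,|z-z_j|$. It follows that $g(z)\le C\log^3n$ and $|G(z)-G(y+i)|\le C\log^2n$. Finally, Lemma 3.2(c) gives $\log|\psi(z)|\ge\Theta(y)-C\ell>0$. This proves (5.2). ∎
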